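# The Parameters for Which the GPMHSS Method Converges with Every Symmetric Positive Definite Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized preconditioned MHSS (GPMHSS) method solves $(W+iT)x=b$, where $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semidefinite. It uses two positive parameters $\alpha,\beta$ and a symmetric positive definite matrix $P$. For each such system we find exactly those pairs $(\alpha,\beta)$ for which the method converges with every $P$. They are described by explicit inequalities in $\beta/\alpha$ and the extreme eigenvalues of $W^{-1}T$. For a prescribed $P$ we give a sufficient condition that contains the known parameter interval. If $W-T$ is positive semidefinite and the ratio $\kappa$ of the extreme eigenvalues of $P^{-1}W$ is at least $81$, explicit parameters give a spectral radius of at most $(1-\kappa^{-1/4}/9)^{1/2}$. In the worst case the exponent $1/4$ is best possible, and the parameters admitted by the known bound cannot improve on the exponent $1/2$.

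**Keywords:** complex symmetric matrix, modified Hermitian and skew-Hermitian splitting, preconditioner, convergence domain, spectral radius.

**AMS Subject Classification:** 65F10; 65F08.

## 1 Introduction

This paper is concerned with splitting iterations for the linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n}, \tag{1.1}$$

in which $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Structural dynamics, optical tomography and quantum mechanics are among the sources of such systems; see [1]. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

The HSS method of Bai, Golub and Ng [3] alternates between the Hermitian part $W$ and the skew-Hermitian part $iT$ of $A$. Bai, Benzi and Chen modified it so that both half-steps have real positive definite coefficient matrices (MHSS [1]), and then added a preconditioner (PMHSS [2]). Dehghan, Dehghani-Madiseh and Hajarian [6] gave each half-step its own parameter.

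**The GPMHSS iteration method:** Choose $\alpha,\beta>0$, a real symmetric positive definite matrix $P$ and a vector $x^{(0)}$. For $k=0,1,2,\ldots$ solve

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{1.2}$$

We assume that both subsystems are solved exactly. The method converges from every initial guess if and only if $\rho(M_{\alpha,\beta})<1$, where

$$M_{\alpha,\beta}=(\beta P+T)^{-1}(\beta P+iW)(\alpha P+W)^{-1}(\alpha P-iT).$$

Let $\lambda_{\min},\lambda_{\max}$ and $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $P^{-1}W$ and $P^{-1}T$, respectively. Theorem 1 of [6] and its proof show that

$$\rho(M_{\alpha,\beta})\le\tau(\alpha,\beta):=\max_{\lambda\in\sigma(P^{-1}W)}\frac{\sqrt{\beta^2+\lambda^2}}{\alpha+\lambda}\cdot\max_{\mu\in\sigma(P^{-1}T)}\frac{\sqrt{\alpha^2+\mu^2}}{\beta+\mu}, \tag{1.3}$$

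and that $\tau(\alpha,\beta)<1$ if

$$\sqrt{\alpha^2+\mu_{\min}^2}-\mu_{\min}\le\beta<\sqrt{\alpha^2+2\alpha\lambda_{\min}}. \tag{1.4}$$

This includes the PMHSS case $\beta=\alpha$. The interval (1.4) depends on $P$, and it shrinks to the point $\alpha$ as $\lambda_{\min}$ and $\mu_{\min}$ tend to zero.

Many related schemes have been analysed since then. Zheng and Ma [14] studied a two-parameter PMHSS iteration and obtained a smaller convergence bound than that of PMHSS. Wang, Guo and Zhong [12] accelerated GPMHSS. Lopsided variants appear in [7, 8, 13]. For $P=W$ the eigenvalues of $M_{\alpha,\beta}$ are explicit, and Bertolazzi and Frego [4] obtained the bound $\sqrt{1+\beta^2}\max\{1,\alpha/\beta\}/(1+\alpha)$. Conditions involving the eigenvalues of the pair $(T,W)$ are also known for other iterations that are diagonalized together with this pair [11, 13]. For monotone operators, tight contraction factors with two step sizes were found in [5], under assumptions on each operator separately.

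To our knowledge, the available analyses of (1.2) with a general $P$ estimate the contributions of $W$ and $T$ separately, as in (1.3). Here we use the relation between them. Let $\nu_1\le\nu_2$ be the extreme eigenvalues of $W^{-1}T$. Our main result, Theorem 1, states that for $\alpha\ne\beta$ the method converges with every $P$ **if and only if**

$$(\beta-\alpha)(\nu_j-1)<2\sqrt{\alpha\beta\nu_j}\quad(j=1,2),\qquad |\beta-\alpha|\,(\sqrt{\nu_2}-\sqrt{\nu_1})\le\sqrt2\,(\beta+\alpha\sqrt{\nu_1\nu_2}).$$

The equivalence holds for each individual system. In particular, if $T\preceq W$, then all $\beta\ge\alpha$ are admissible.

Two devices in the proof come from elsewhere. Reducing a splitting method to a few inner products, and proving sharpness in dimension two, is in the spirit of the performance estimation of Ryu et al. [10]. Encoding spectral bounds by a quadratic matrix inequality is familiar from proofs of the Kantorovich inequality.

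Section 2 proves Theorem 1 and a criterion for prescribed $P$ that contains (1.4). Section 3 estimates the convergence rate. Section 4 works through some examples, and Section 5 contains final remarks.

## 2 The Convergence Domain of the GPMHSS Method

From now on, $0\le\nu_1\le\nu_2$ are any numbers such that

$$\nu_1W\preceq T\preceq\nu_2W. \tag{2.1}$$

We say so explicitly when they must be the extreme eigenvalues of $W^{-1}T$. Put

$$g=\sqrt{\nu_1\nu_2},\qquad \delta=\sqrt{\nu_2}-\sqrt{\nu_1}.$$

All vector norms are Euclidean. Two transformations will be used repeatedly.

*Congruence.* Replacing $(W,T,P)$ by $(X^*WX,X^*TX,X^*PX)$, with $X$ nonsingular, replaces $M_{\alpha,\beta}$ by $X^{-1}M_{\alpha,\beta}X$. We may therefore assume either that $P=I$, or that $W=I$ and $T$ is diagonal.

*Exchange.* Suppose that $T$ is positive definite. The iteration matrix of $(T,W,\beta,\alpha)$ is obtained from $\overline{M_{\alpha,\beta}}$ by a cyclic permutation of factors. Hence interchanging $W$ with $T$ and $\alpha$ with $\beta$ preserves the spectral radius.

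For a complex number $z\ne1$, define real numbers $\xi,\eta$ and vectors $a,c\in\mathbb R^2$ by

$$\zeta=\frac{\beta-i\alpha}{1-z}=\xi-i\eta,\qquad a=(\eta,\xi),\qquad c=(\xi-\beta,\eta-\alpha).$$

Then $\|a\|=|\zeta|$ and $\|c\|=|z||\zeta|$. For $t\ge0$ put

$$w=\alpha+it,\qquad p=\alpha\eta+t\xi,\qquad q=\alpha(\xi-\beta)+t(\eta-\alpha). \tag{2.2}$$

Thus $p$ and $q$ are the scalar products of $(\alpha,t)$ with $a$ and $c$. Multiplying out gives

$$pq-\xi\eta|w|^2=\alpha\big(t|\zeta|^2-(\beta+t)p\big). \tag{2.3}$$

The first lemma confines the eigenvalues to a set that does not depend on $P$.

**Lemma 1.** *Let $z$ be an eigenvalue of $M_{\alpha,\beta}$. Then $z\neq1$, and there is $t\ge0$ such that*

$$p\ge0,\qquad q>0,\qquad pq\ge\xi\eta|w|^2,\qquad \delta^2pq\ge(\eta-g\xi)^2|w|^2. \tag{2.4}$$

*Proof.* Assume $P=I$. Let $x$ be an eigenvector for $z$, and let $y=(\alpha I+W)^{-1}(\alpha I-iT)x\ne0$. Then

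$$(\alpha I+W)y=(\alpha I-iT)x,\qquad(\beta I+iW)y=z(\beta I+T)x. \tag{2.5}$$

With $d=x-y$, these equations give

$$\alpha d=Wy+iTx,\qquad(1-z)(\beta I+T)x=(\beta-i\alpha)d. \tag{2.6}$$

If $z=1$, then $d=0$ and $Ax=0$, which is impossible. Hence $(\beta I+T)x=\zeta d$ and $d\ne0$.

Scale $x$ so that $d^*(\beta I+T)^{-1}d=1$, and set $t=d^*T(\beta I+T)^{-1}d\ge0$. Then

$$d^*x=\zeta,\qquad d^*Tx=t\zeta,\qquad d^*d=\beta+t. \tag{2.7}$$

Multiply the first equation of (2.6) by $y^*=x^*-d^*$. This yields

$$y^*Wy+i\,x^*Tx=\alpha(\bar\zeta-\beta-t)+it\zeta=q+ip.$$

It follows that $y^*Tx=p-t\zeta=\eta w$. Multiplying the same equation by $x^*$ gives $x^*Wy=\alpha\bar\zeta-ip=\xi\bar w$. Altogether,

$$x^*Tx=p,\qquad y^*Wy=q,\qquad y^*Tx=\eta w,\qquad y^*Wx=\xi w. \tag{2.8}$$

In particular, $p\ge0$ and $q>0$. Multiplying $(\beta I+T)x=\zeta d$ by $x^*$ and by $x^*T$, we also find

$$\beta\|x\|^2+p=|\zeta|^2,\qquad\beta p+\|Tx\|^2=t|\zeta|^2. \tag{2.9}$$

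The inequality $|d^*x|^2\le\|d\|^2\|x\|^2$ now reads $\beta|\zeta|^2\le(\beta+t)(|\zeta|^2-p)$. By (2.3), this is the third inequality in (2.4).

Finally, let $S=W^{-1/2}TW^{-1/2}$. By (2.1),

$$(S-gI)^2-\delta^2S=(S-\nu_1I)(S-\nu_2I)\preceq0.$$

Therefore

$$(\eta-g\xi)^2|w|^2=|y^*(T-gW)x|^2\le q\,\|(S-gI)W^{1/2}x\|^2\le\delta^2pq.\qquad\square$$

The next lemma is a converse, under strict inequalities.

**Lemma 2.** *Let $\nu_1<\nu_2$ be the extreme eigenvalues of $W^{-1}T$. Suppose that $z\ne1$ and $t\ge0$ satisfy*

$$\eta\ne0,\qquad q>0,\qquad pq>\xi\eta|w|^2,\qquad\delta^2pq>(\eta-g\xi)^2|w|^2. \tag{2.10}$$

*Then $z$ is an eigenvalue of $M_{\alpha,\beta}$ for some real symmetric positive definite $P$.*

*Proof.* After a real congruence, and taking $P$ block diagonal, it suffices to treat $n=2$, $W=I$ and $T=\operatorname{diag}(\nu_1,\nu_2)$. Define real numbers $m_1,m_2$ by $m_1+m_2=\xi$ and $\nu_1m_1+\nu_2m_2=\eta$, and consider

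$$f(s)=\frac{\nu_1m_1^2}{s}+\frac{\nu_2m_2^2}{1-s},\qquad0<s<1.$$

This function is continuous, and it is unbounded because $\eta\ne0$. Its infimum is $(\sqrt{\nu_1}|m_1|+\sqrt{\nu_2}|m_2|)^2$.

If $m_1m_2\ge0$, the infimum is at most $\xi\eta$ by the Cauchy–Schwarz inequality. If $m_1m_2<0$, it equals $(\eta-g\xi)^2/\delta^2$, because

$$\eta-g\xi=\delta(\sqrt{\nu_2}\,m_2-\sqrt{\nu_1}\,m_1).$$

In both cases (2.10) provides $s\in(0,1)$ with $f(s)=pq/|w|^2$. Set

$$y=\big(\sqrt{qs},\sqrt{q(1-s)}\big)^T,\qquad x=w\,(m_1/y_1,\,m_2/y_2)^T.$$

These vectors satisfy (2.8). They are linearly independent, since otherwise (2.8) would give $pq=\xi\eta|w|^2$. With $d=x-y$, we may thus define a complex matrix $P$ by

$$\alpha Pd=Wy+iTx,\qquad\beta Px=\zeta Pd-Tx. \tag{2.11}$$

By (2.8), $d^*Tx=t\zeta$ and $d^*Wy=\alpha(\beta+t)-it\zeta$. Consequently,

$$\begin{pmatrix}d^*Pd&d^*Px\\x^*Pd&x^*Px\end{pmatrix}=\begin{pmatrix}\beta+t&\zeta\\\bar\zeta&(|\zeta|^2-p)/\beta\end{pmatrix}.$$

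By (2.3), the determinant of this Hermitian matrix is $(pq-\xi\eta|w|^2)/(\alpha\beta)>0$. Hence $P$ is Hermitian positive definite.

Equations (2.11) give $(\alpha P+W)y=(\alpha P-iT)x$ and

$$(\beta P+iW)y=(\beta P+T)x-(\beta-i\alpha)Pd=z(\beta P+T)x.$$

Thus $M_{\alpha,\beta}x=zx$. A congruence by a diagonal unitary matrix makes the $2\times2$ matrix $P$ real and leaves $W$ and $T$ unchanged. $\square$

To exploit these lemmas we use polar coordinates. Let $\beta>\alpha$ and write

$$\beta+i\alpha=re^{i\gamma},\qquad \xi+i\eta=|\zeta|e^{i\theta},\qquad u=\frac{\beta-\alpha}{r},\qquad E=\frac{1-|z|^2}{|1-z|},$$

where $r>0$ and $0<\gamma<\pi/4$. Since $1-z=(r/|\zeta|)e^{i(\theta-\gamma)}$, we have

$$|1-z|=r/|\zeta|,\qquad E+|1-z|=2\cos(\theta-\gamma). \tag{2.12}$$

If $|z|\le1$, we can and do take $|\theta-\gamma|<\pi/2$. For every $z\neq1$, (2.12) gives

$$\frac{a\cdot c}{|\zeta|^2}=\sin2\theta-|1-z|\sin(\theta+\gamma)=E\sin(\theta+\gamma)-\sin2\gamma.$$

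Into this formula we substitute

$$\sin2\gamma=1-u^2,\qquad \sin(\theta+\gamma)=\cos(\theta-\gamma)+u(\sin\theta-\cos\theta),$$

together with $2E\cos(\theta-\gamma)=E^2+1-|z|^2$. The result is

$$\frac{\|a\|\|c\|+a\cdot c}{|\zeta|^2}=u^2+uE(\sin\theta-\cos\theta)+\frac{E^2}2-\frac{(1-|z|)^2}2. \tag{2.13}$$

**Lemma 3.** *Let $\beta>\alpha$, let $z$ be an eigenvalue of $M_{\alpha,\beta}$ with $|z|\le1$, and let $t$ be as in Lemma 1.*

(i) *If $\theta<0$, then $\theta>-\pi/4$ and $E\ge u^2/\sqrt2$.*

(ii) *If $0\le\theta\le\pi/2$, then*

$$E\ge\varphi(\theta):=2\cos(\theta-\gamma)-\frac{r}{\big(\sqrt{\beta\cos\theta}+\sqrt{\alpha\sin\theta}\big)^2}.$$

(iii) *In all cases,*

$$\frac{2pq}{|w|^2|\zeta|^2}\le u^2+uE(\sin\theta-\cos\theta)+\frac{E^2}2, \tag{2.14}$$

*and the function $h(\theta)=\sin\theta-g\cos\theta$ satisfies*

$$2h(\theta)\le\delta(\sqrt2\,u+E). \tag{2.15}$$

*Proof.* (i) Here $\eta<0$, so $q>0$ forces $\xi>\beta$. Moreover,

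$$0<p+q=(\alpha+t)(\xi+\eta)-\alpha(\beta+t),$$

so $\xi+\eta>\alpha$. Hence $\theta>-\pi/4$ and $|\zeta|<\sqrt2\,\xi$. By (2.12),

$$Er|\zeta|=2(\beta\xi+\alpha\eta)-r^2>(\beta-\alpha)(2\xi-\alpha-\beta)\ge(\beta-\alpha)^2\xi/\beta.$$

The claim follows because $\beta\le r$.

(ii) By (2.3) and (2.4), $t|\zeta|^2\ge(\beta+t)p$. If $t>0$, this gives

$$|\zeta|^2\ge\beta\xi+\alpha\eta+\frac{\alpha\beta\eta}t+t\xi\ge\big(\sqrt{\beta\xi}+\sqrt{\alpha\eta}\big)^2.$$

If $t=0$, it gives $\eta=0$, and $q>0$ gives $\xi>\beta$, so the same lower bound holds. Thus $|\zeta|\ge(\sqrt{\beta\cos\theta}+\sqrt{\alpha\sin\theta})^2$. Now apply (2.12).

(iii) Every unit vector $e\in\mathbb R^2$ satisfies $2(a\cdot e)(c\cdot e)\le\|a\|\|c\|+a\cdot c$, by the product formula for cosines. Taking $e=(\alpha,t)/|w|$ and using (2.13) proves (2.14). The right-hand side of (2.14) is at most $(u+E/\sqrt2)^2$. The last inequality in (2.4) therefore gives $2h(\theta)^2\le\delta^2(u+E/\sqrt2)^2$, and (2.15) follows. $\square$

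We also need the sign of $\varphi$. From the identity $r^2(1+\nu^2)=(\beta+\alpha\nu)^2+(\alpha+\beta\nu)^2-4\alpha\beta\nu$ we obtain, for $\nu\ge0$,

$$\varphi(\arctan\nu)=\frac{(\sqrt\beta+\sqrt{\alpha\nu})^4-(\alpha+\beta\nu)^2}{r\sqrt{1+\nu^2}\,(\sqrt\beta+\sqrt{\alpha\nu})^2}. \tag{2.16}$$

Define

$$\psi(\omega)=\left(\frac{\sqrt\omega+\sqrt{\omega^2-\omega+1}}{\omega-1}\right)^2,\qquad\omega\ge0,\ \omega\ne1.$$

For $\omega>1$, the number $\psi(\omega)$ is the root $\nu>1$ of $(\omega^{1/2}-\omega^{-1/2})(\nu^{1/2}-\nu^{-1/2})=2$, so it decreases as $\omega$ increases. For $\beta>\alpha$ and $\nu\ge0$ we get

$$\varphi(\arctan\nu)>0\iff(\beta-\alpha)(\nu-1)<2\sqrt{\alpha\beta\nu}\iff\nu<\psi(\beta/\alpha). \tag{2.17}$$

For $\nu\ge1$, squaring shows that these statements are also equivalent to

$$u^2<\frac{2\nu}{1+\nu^2}. \tag{2.18}$$

The two sides of (2.18) are equal at $\nu=\psi(\beta/\alpha)$.

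We can now determine the convergence domain. The case $\alpha=\beta$ is left out because it is always convergent [2].

**Theorem 1.** *Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive definite and symmetric positive semidefinite, respectively, and let $\nu_1\le\nu_2$ be the extreme eigenvalues of $W^{-1}T$. Let $\alpha,\beta>0$ with $\alpha\ne\beta$. Then $\rho(M_{\alpha,\beta})<1$ for every real symmetric positive definite $P$ if and only if*

$$(\beta-\alpha)(\nu_j-1)<2\sqrt{\alpha\beta\nu_j},\qquad j=1,2, \tag{2.19}$$

*and*

$$|\beta-\alpha|\,(\sqrt{\nu_2}-\sqrt{\nu_1})\le\sqrt2\,(\beta+\alpha\sqrt{\nu_1\nu_2}). \tag{2.20}$$

*These conditions remain sufficient for any bounds $0\le\nu_1\le\nu_2$ satisfying* (2.1).

*Proof.* If $\beta<\alpha$ and (2.19) holds, then $\nu_1>0$. The exchange transformation replaces $(\nu_1,\nu_2)$ by $(1/\nu_2,1/\nu_1)$, and it preserves each of (2.19) and (2.20). So whenever (2.19) holds, we may assume $\beta>\alpha$.

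*Sufficiency.* If $\nu_2<1$, replace $(\nu_1,\nu_2)$ by $(0,1)$, which satisfies (2.1), (2.19) and (2.20). Thus we may assume $\nu_2\ge1$. Put $\theta_0=\arctan\nu_2$.

Suppose that $M_{\alpha,\beta}$ has an eigenvalue with $|z|=1$, so that $E=0$. Lemma 3(i), Lemma 3(ii) and (2.17) exclude $\theta\le\theta_0$. Hence $\theta_0<\theta<\gamma+\pi/2$.

On this interval $h>0$, because $g\le\nu_2$. Since $h''=-h$, the function $h$ is strictly concave there. At the endpoints, (2.18) and (2.20) give

$$2h(\theta_0)=2\delta\sqrt{\frac{\nu_2}{1+\nu_2^2}}\ge\sqrt2\,u\delta,\qquad 2h\Big(\gamma+\frac\pi2\Big)=\frac{2(\beta+\alpha g)}r\ge\sqrt2\,u\delta. \tag{2.21}$$

Thus $2h(\theta)>\sqrt2\,u\delta$, contrary to (2.15). So $M_{\alpha,\beta}$ has no eigenvalue on the unit circle.

Both conditions remain true when $\beta$ is replaced by any $\beta'\in(\alpha,\beta]$. For (2.19) this follows from (2.17) and the monotonicity of $\psi$. For (2.20), both sides are affine in $\beta'$, and the inequality holds at $\beta'=\alpha$ and $\beta'=\beta$. The continuous function $\beta'\mapsto\rho(M_{\alpha,\beta'})$ therefore never equals $1$ on $(\alpha,\beta]$. It is less than $1$ at $\beta'=\alpha$ by (1.3). Hence $\rho(M_{\alpha,\beta})<1$.

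*Necessity of* (2.19). Take $P=W/\lambda$ with $\lambda>0$. For $\nu\in\{\nu_1,\nu_2\}$, the iteration matrix has the eigenvalue

$$z=\frac{(\beta+i\lambda)(\alpha-i\nu\lambda)}{(\alpha+\lambda)(\beta+\nu\lambda)}.$$

If $\nu>0$, the choice $\lambda=\sqrt{\alpha\beta/\nu}$ gives $|z|=(\alpha+\beta\nu)/(\sqrt\beta+\sqrt{\alpha\nu})^2$. This is at least $1$ when (2.19) fails at $\nu$. If (2.19) fails at $\nu=0$, then $\beta<\alpha$, and $|z|\to\alpha/\beta>1$ as $\lambda\to\infty$.

*Necessity of* (2.20). Suppose that (2.19) holds and (2.20) fails, and assume $\beta>\alpha$. Then $\delta>0$ and $0<2h(\gamma+\pi/2)<\sqrt2\,u\delta$.

For $\pi/2<\theta<\gamma+\pi/2$ put

$$\zeta=\frac{re^{-i\theta}}{2\cos(\theta-\gamma)},\qquad z=1-\frac{\beta-i\alpha}\zeta.$$

By (2.12), $E=0$, so $|z|=1$ and $\|a\|=\|c\|$. As $\theta$ increases to $\gamma+\pi/2$, we have $|\zeta|\to\infty$ and $\cos\theta+\sin\theta\to u>0$. We can therefore fix $\theta$ so that

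$$\xi<0<\eta,\qquad\xi+\eta>\beta,\qquad2h(\theta)^2<u^2\delta^2.$$

Both components of $a+c=(\xi+\eta-\beta,\ \xi+\eta-\alpha)$ are positive. Choose $t>0$ so that $(\alpha,t)$ is parallel to $a+c$. Then $p=q=|w|\,\|a+c\|/2>0$, and (2.13) gives

$$2pq=|w|^2\big(\|a\|\|c\|+a\cdot c\big)=u^2|w|^2|\zeta|^2.$$

All the conditions (2.10) now hold. They persist if $|\zeta|$ is decreased slightly with $\theta$ and $t$ fixed. By (2.12), this makes $E<0$, that is, $|z|>1$. Lemma 2 then supplies a matrix $P$ with $\rho(M_{\alpha,\beta})>1$. $\square$

The conditions can be solved for $\omega=\beta/\alpha$. For $\omega>1$ they read

$$\omega<\psi(\nu_2)\ \text{ if }\nu_2>1,\qquad\text{and}\qquad\omega\le\frac{\delta+\sqrt2\,g}{\delta-\sqrt2}\ \text{ if }\delta>\sqrt2.$$

For $\omega<1$ they read

$$\omega>\frac1{\psi(\nu_1)}\ \text{ if }\nu_1<1,\qquad\text{and}\qquad\omega\ge\frac{\delta-\sqrt2\,g}{\delta+\sqrt2}.$$

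If $W$, $T$ and $P$ are diagonalized by one congruence, then (2.19) alone implies convergence. Indeed, (2.19) extends to all $\nu\in[\nu_1,\nu_2]$, and Theorem 1 with $n=1$ applies to each diagonal entry. Condition (2.20) therefore cannot be detected by a scalar or Fourier analysis of the method.

We turn to a prescribed $P$. If only $\lambda_{\min}$ and $\mu_{\min}$ are known, the closure of (1.4) cannot be enlarged. To see this, take diagonal matrices and pair $\lambda_{\min}$ with an arbitrarily large $\mu$, or $\mu_{\min}$ with an arbitrarily large $\lambda$. The moduli of the corresponding eigenvalues tend to $\sqrt{\beta^2+\lambda_{\min}^2}/(\alpha+\lambda_{\min})$ and $\sqrt{\alpha^2+\mu_{\min}^2}/(\beta+\mu_{\min})$. The next theorem goes further by also comparing $W$ with $T$. Put

$$\chi(\omega)=\min\Big\{\psi(\omega),\ \frac{2\omega^2}{(\omega-1)^2}\Big\},\qquad\omega>1.$$

**Theorem 2.** *Let $W,T$ be as in Theorem 1, let $P$ be symmetric positive definite, and let $\alpha,\beta>0$. Suppose that, for some $s\in(0,1]$, either*

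$$\beta>\alpha\quad\text{and}\quad s\,\frac{\beta^2-\alpha^2}{2\alpha}\,P+\frac{1-s}{\chi(\beta/\alpha)}\,T\preceq W, \tag{2.22}$$

*or*

$$\beta<\alpha\quad\text{and}\quad s\,\frac{\alpha^2-\beta^2}{2\beta}\,P+\frac{1-s}{\chi(\alpha/\beta)}\,W\preceq T. \tag{2.23}$$

*Then $\rho(M_{\alpha,\beta})<1$.*

*Proof.* Condition (2.23) makes $T$ positive definite, and the exchange transformation turns it into (2.22). So assume (2.22) and $P=I$.

Suppose that $z$ is an eigenvalue with $|z|=1$, and take $x,y$ from the proof of Lemma 1. By (2.5),

$$\|(\beta I+iW)y\|=\|(\beta I+T)x\|>\|(\alpha I-iT)x\|=\|(\alpha I+W)y\|.$$

Squaring gives

$$q<\frac{\beta^2-\alpha^2}{2\alpha}\,\|y\|^2. \tag{2.24}$$

Write $\psi=\psi(\beta/\alpha)$. Since $E=0$, Lemma 3 and (2.17) imply $\arctan\psi\le\theta<\gamma+\pi/2$. Using $u^2=2\psi/(1+\psi^2)$, we find

$$\frac{2\sin^2\theta}{u^2}\ge\frac2{u^2}\min\Big\{\frac{\psi^2}{1+\psi^2},\ \frac{\beta^2}{r^2}\Big\}=\chi(\beta/\alpha).$$

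The Cauchy–Schwarz inequality and (2.8) give $\eta^2|w|^2\le p\,y^*Ty$, while (2.14) gives $2pq\le u^2|w|^2|\zeta|^2$. Hence

$$y^*Ty\ge\frac{2\sin^2\theta}{u^2}\,q\ge\chi(\beta/\alpha)\,q. \tag{2.25}$$

Evaluating (2.22) at $y$ and using (2.24) and (2.25), we obtain $q<q$. So there is no eigenvalue on the unit circle.

Both coefficients on the left of (2.22) are nondecreasing in $\beta$. Thus (2.22) holds for all $\beta'\in(\alpha,\beta]$, and the continuity argument of Theorem 1 completes the proof. $\square$

The choice $s=1$, together with the case $\beta=\alpha$, gives the interval (1.4) with its right endpoint included. So Theorem 2 contains Theorem 1 of [6]. Example 3 below shows that $s<1$ covers cases reached neither by $\tau<1$ nor by our Theorem 1.

## 3 The Convergence Rate of the GPMHSS Method

We have $1-|z|^2=E\,|1-z|$, and Lemma 3 bounds $E$ independently of $P$. It remains to keep the eigenvalues away from $1$. Put

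$$K=\sqrt{\alpha^2+\frac{\alpha^2\beta^2}{\lambda_{\min}^2}+(\beta+\mu_{\max})^2}.$$

**Lemma 4.** *Every eigenvalue $z$ of $M_{\alpha,\beta}$ with $|z|\le1$ satisfies $|1-z|\ge r/(r+K)$, where $r=\sqrt{\alpha^2+\beta^2}$.*

*Proof.* Assume $P=I$, use the notation of Lemma 1, and write $c=(c_1,c_2)$. By (2.7) and (2.9),

$$\beta\|y\|^2=|\zeta|^2-p-2\beta\xi+\beta(\beta+t)=\|c\|^2+\alpha c_2-tc_1.$$

Since $\lambda_{\min}\|y\|^2\le q=\alpha c_1+tc_2$, it follows that

$$\lambda_{\min}\|c\|^2\le\beta(\alpha c_1+tc_2)+\lambda_{\min}(tc_1-\alpha c_2)\le\sqrt{\beta^2+\lambda_{\min}^2}\;|w|\,\|c\|.$$

Also, by (2.9),

$$t|\zeta|^2\le(\beta+\mu_{\max})p\le(\beta+\mu_{\max})|w||\zeta|.$$

As $\|c\|\le|\zeta|$, this gives $t\|c\|\le(\beta+\mu_{\max})|w|$. Combining the two estimates,

$$|w|^2\|c\|^2=\alpha^2\|c\|^2+t^2\|c\|^2\le K^2|w|^2.$$

Hence $|\zeta|\le r+\|c\|\le r+K$, and $|1-z|=r/|\zeta|\ge r/(r+K)$. $\square$

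**Theorem 3.** *Let $\beta>\alpha>0$. Let $0\le\nu_1<\nu_2$, with $\nu_2\ge1$, satisfy* (2.1) *and* (2.19), *and suppose that* (2.20) *holds strictly. Then for every symmetric positive definite $P$,*

$$\rho(M_{\alpha,\beta})^2\le1-\frac{\varepsilon r}{r+K},$$

*where*

$$\varepsilon=\min\left\{\frac{u^2}{\sqrt2},\ \ \varphi(\arctan\nu_2),\ \ 2\sqrt{\frac{\nu_2}{1+\nu_2^2}}-\sqrt2\,u,\ \ \frac{2(\beta+\alpha g)}{r\delta}-\sqrt2\,u\right\}$$

*is positive and depends only on $\beta/\alpha$, $\nu_1$ and $\nu_2$.*

*Proof.* Positivity of $\varepsilon$ follows from (2.17), (2.18) and the strict form of (2.20). By Theorem 1, every eigenvalue has $|z|<1$. By Lemma 4, it is enough to show that $E\ge\varepsilon$.

For $\theta<0$ this is Lemma 3(i).

Next, $\varphi$ is concave on $[0,\pi/2]$. Indeed, $\cos(\theta-\gamma)$ and $\sqrt{\beta\cos\theta}+\sqrt{\alpha\sin\theta}$ are positive and concave there, and $v\mapsto-r/v^2$ is increasing and concave for $v>0$. Also,

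$$\varphi(0)=\frac{\beta^2-\alpha^2}{\beta r}\ge u\ge \frac{u^2}{\sqrt2}.$$

So Lemma 3(ii) gives $E\ge\varepsilon$ for $0\le\theta\le\arctan\nu_2$.

For larger $\theta$, (2.15) gives $E\ge2h(\theta)/\delta-\sqrt2\,u$. The concavity of $h$ and its endpoint values in (2.21) show that this is at least $\varepsilon$. $\square$

The exchange transformation gives the corresponding statement for $\beta<\alpha$.

When $T\preceq W$, the ratio $\beta/\alpha$ may be arbitrarily large, and this changes the order of the convergence rate. We space the two parameters geometrically, as in the classical choice of Peaceman and Rachford [9] for commuting matrices. No commutativity is needed here.

**Theorem 4.** *Let $W,T$ be as in Theorem 1 with $T\preceq W$, and let $P$ be symmetric positive definite with $\kappa=\lambda_{\max}/\lambda_{\min}\ge81$.*

(i) *For $\alpha=\lambda_{\min}\kappa^{1/4}$ and $\beta=\lambda_{\min}\kappa^{3/4}$,*

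$$\rho(M_{\alpha,\beta})^2\le1-\tfrac19\kappa^{-1/4}.$$

(ii) *For $P=I$ and $W=T=\operatorname{diag}(1,\sqrt\kappa,\kappa)$, all $\alpha,\beta>0$ give $\rho(M_{\alpha,\beta})\ge1-2\kappa^{-1/4}$. For the same matrices, all $\alpha,\beta>0$ with $\tau(\alpha,\beta)<1$, and in particular all those in* (1.4), *give $\rho(M_{\alpha,\beta})\ge1-2\kappa^{-1/2}$.*

*Proof.* (i) Take $\nu_1=0$ and $\nu_2=1$, so that $g=0$ and $\delta=1$. Let $z$ be an eigenvalue. By Theorem 1, $|z|<1$. We have $\sqrt{\alpha/\beta}=\kappa^{-1/4}\le1/3$ and $u^2\ge1-2\alpha/\beta\ge7/9$.

First we show that $E\ge\kappa^{-1/4}$. Both $u^2/\sqrt2$ and $\varphi(0)$ exceed $1/3$, and (2.16) gives

$$\varphi(\pi/4)\ge\frac{\sqrt{2\alpha\beta}}r\ge\sqrt{\alpha/\beta}.$$

Lemma 3 and the concavity of $\varphi$ thus settle the case $\theta\le\pi/4$.

For $\theta>\pi/4$, the last inequality in (2.4) shows that $2\sin^2\theta$ is at most the right-hand side of (2.14). This can be written as

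$$\frac{E^2}2\ge1-u^2+(\sin\theta-\cos\theta)(\sin\theta+\cos\theta-uE).$$

On $(\pi/4,\gamma+\pi/2)$ we have $\sin\theta>\cos\theta$ and $\sin\theta+\cos\theta>u$. So either $E\ge1$, or $E^2\ge2(1-u^2)=4\alpha\beta/r^2\ge\alpha/\beta$. This proves $E\ge\kappa^{-1/4}$.

Next, $\alpha\le\lambda_{\max}/27$, $\beta\le\lambda_{\max}/3$, $\alpha\beta=\lambda_{\min}\lambda_{\max}$ and $\mu_{\max}\le\lambda_{\max}$. Hence $K<1.7\,\lambda_{\max}$, and Lemma 4 gives

$$|1-z|\ge\frac\beta{\beta+K}\ge\frac49\kappa^{-1/4}.$$

Finally, we claim that $E+|1-z|\ge1/2$. Otherwise $\cos(\theta-\gamma)<1/4$ by (2.12). Since $\theta>-45^\circ$ and $\gamma\le\arctan(1/9)<7^\circ$, this forces $75^\circ<\theta<97^\circ$, and so $2\sin\theta>1.93$. But (2.15) gives $2\sin\theta<\sqrt2+1/2<1.92$, a contradiction.

The larger of $E$ and $|1-z|$ is therefore at least $1/4$, and the smaller is at least $\frac49\kappa^{-1/4}$. Their product is $1-|z|^2$, which proves (i).

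(ii) The moduli of the eigenvalues are

$$F(\lambda)=\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}\cdot\frac{\sqrt{\beta^2+\lambda^2}}{\beta+\lambda}\ge\frac{\max\{\alpha,\lambda\}}{\alpha+\lambda}\cdot\frac{\max\{\beta,\lambda\}}{\beta+\lambda},\qquad\lambda\in\{1,\sqrt\kappa,\kappa\}.$$

The three open intervals $(\lambda\kappa^{-1/4},\lambda\kappa^{1/4})$ are disjoint, so one of them contains neither $\alpha$ nor $\beta$. For that $\lambda$,

$$F(\lambda)\ge(1+\kappa^{-1/4})^{-2}\ge1-2\kappa^{-1/4}.$$

Now let $\tau(\alpha,\beta)<1$. Both $F$ and $\tau$ are symmetric in $\alpha$ and $\beta$ here, so assume $\alpha\le\beta$. From $\frac\beta{\alpha+1}\cdot\frac\kappa{\beta+\kappa}\le\tau<1$ we get $(1+\alpha)(1+\kappa/\beta)>\kappa$. One of these two factors exceeds $\sqrt\kappa$. The conclusion follows from

$$F(1)\ge\Big(1-\frac1{1+\alpha}\Big)^2,\qquad F(\kappa)\ge\Big(1-\frac1{1+\kappa/\beta}\Big)^2.\qquad\square$$

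Thus, for $T\preceq W$, the asymptotic number of steps per digit of accuracy is $O(\kappa^{1/4})$. With parameters admitted by (1.3), it is at least of order $\kappa^{1/2}$ in the worst case. The gain matters when $P$ is prescribed, as with $P=I$; for $P=W$ one has $\kappa=1$.

## 4 Worked Examples

The following examples can be checked by direct calculation.

### 4.1 Example 1

This example shows the effect of (2.20). Take $\alpha=2$, $\beta=3$ and

$$W=\begin{pmatrix}100&0\\0&1\end{pmatrix},\qquad T=\begin{pmatrix}0&0\\0&25\end{pmatrix},$$

so that $\nu_1=0$ and $\nu_2=25$. Condition (2.19) holds, since $24<2\sqrt{150}$. The method therefore converges with every positive diagonal $P$. Condition (2.20) fails, since $5>3\sqrt2$.

The numbers $\zeta$ are the eigenvalues of $A^{-1}Q$, where $Q=(\alpha P+W)P^{-1}(\beta P+T)$. For

$$P=\begin{pmatrix}2&5\\5&13\end{pmatrix}\qquad\text{we get}\qquad Q=\begin{pmatrix}312&-12470\\30&181\end{pmatrix},$$

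and the characteristic equation is

$$(312-100\zeta)\big(181-(1+25i)\zeta\big)+374100=0.$$

One root is $\zeta\approx-6.766-13.037i$. It gives $|z|\approx1.003$, so the iteration diverges.

### 4.2 Example 2

Let $W$ and $T$ be the Dirichlet stiffness matrices of $-\nabla\cdot(k_1\nabla\,\cdot\,)$ and $-\nabla\cdot(k_2\nabla\,\cdot\,)$ on the same conforming finite element space. Assume that the coefficients are bounded, uniformly positive, and satisfy $1/4\le k_2/k_1\le4$.

Then (2.1) holds with $\nu_1=1/4$ and $\nu_2=4$, and $\psi(1/4)=\psi(4)=(2+\sqrt{13})^2/9>3.49$. By Theorem 1, the method converges on every mesh and with every $P$ if

$$0.29\le\beta/\alpha\le3.49.$$

In contrast, $\tau(\alpha,\beta)<1$ requires

$$\frac\beta\alpha<\Big(1+\frac{\lambda_{\min}}\alpha\Big)\Big(1+\frac\beta{\mu_{\max}}\Big),\qquad\frac\alpha\beta<\Big(1+\frac{\mu_{\min}}\beta\Big)\Big(1+\frac\alpha{\lambda_{\max}}\Big).$$

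For $P=I$ and the customary value $\alpha=\sqrt{\lambda_{\min}\lambda_{\max}}$, these inequalities force $\beta/\alpha=1+O(\kappa^{-1/2})$ as $\kappa\to\infty$.

### 4.3 Example 3

Take $P=I$, $\alpha=1$, $\beta=2$ and

$$W=\begin{pmatrix}1&0\\0&100\end{pmatrix},\qquad T=\begin{pmatrix}1&30\\30&1200\end{pmatrix}.$$

Here $\tau\ge\frac{\sqrt5}2\cdot\frac{1200}{1202}>1$, so (1.3) does not establish convergence. Neither does Theorem 1, because $\nu_2\ge12>\psi(2)=5+2\sqrt6$. However, $\chi(2)=8$, and

$$W-\frac34I-\frac1{16}T=\frac1{16}\begin{pmatrix}3&-30\\-30&388\end{pmatrix}$$

is positive definite. Theorem 2 with $s=1/2$ proves convergence.

## 5 Concluding Remarks

For each system (1.1), we have characterized the parameters for which the GPMHSS iteration converges with every symmetric positive definite $P$. Only $\beta/\alpha$ and the extreme eigenvalues of $W^{-1}T$ enter the answer, and one of the two conditions is caused solely by noncommutativity. The same analysis extends the convergence theorem of [6] for a prescribed $P$. When $T\preceq W$, it also gives the best possible worst-case order $1-\Theta(\kappa^{-1/4})$ for the spectral radius.

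For a single prescribed $P$, our conditions are sufficient but need not be necessary. The rate estimates concern the spectral radius of the exact iteration; transient behaviour and inexact inner solves have not been treated.
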